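\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\q}{\hfill$\square$}
\title{A note on the complexity of the dynamic dominant resource fairness mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} The dynamic {\it dominant resource fairness}
(DRF) mechanism divides $m$ resources among $n$ agents who arrive one by one.
Its smallest dominant share always lies between $1/n$ and $m/n$, and step $k$
is known to be computable with $O(k)$ operations. We study how far the
computation of this mechanism can be improved. For every fixed $m\geq3$ and
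$c<m$, approximating the smallest share within a factor $c$ is P-hard, even
with only $m+1$ types of agents. With arbitrary demands, such an approximation
also requires $\Omega(n)$ digits of precision, and depth $\Omega(\sqrt n)$ on
arithmetic networks. For $m=2$, in contrast, $O(\log n)$ digits give inverse
polynomial accuracy, and this accuracy is attained in $\mathrm{NC}^2$. Finally,
for fixed $m\geq2$ and with equal shares stored together, we reduce the cost of
step $k$ to $O(1)$ amortized and $O(\log k)$ worst-case arithmetic operations,
and prove that the worst-case bound is optimal.

\vspace{2mm}
\noindent{\it Keywords:} Dynamic dominant resource fairness; Lower bounds;
P-completeness; Sensitivity.

\section{Introduction}

A cloud scheduler has to divide several resources among users who need them in
different proportions, and it has to do so quickly. The standard rule for this
task is {\it dominant resource fairness} (DRF), due to Ghodsi et al.\
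\cite{Ghodsi}. It equalizes the dominant shares of the users, where the dominant
share of a user is the largest fraction of a resource that the user holds. When
all demands are positive, the DRF allocation has a closed formula, which is easy
to evaluate in parallel and with low precision.

Both the computation of DRF and its dynamic variants have been studied. Gutman
and Nisan \cite{Gutman} gave polynomial-time algorithms for a family of rules
containing DRF. Kash, O'Shea and Volos \cite{DCDRF} approximated an extension of
DRF under a deadline at datacenter scale. Im et al.\ \cite{Im} bounded the number
of reallocations needed to stay close to a fair allocation. Fikioris, Agarwal
and Tardos \cite{Fikioris} analyzed incentives when demands vary over time.
Recently, Jiang et al.\ \cite{Jiang} trained allocation policies for sequential
arrivals, and Metin \cite{Metin} designed DRF schedulers that reclaim tasks as
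users come and go.

We consider the dynamic DRF mechanism of Kash, Procaccia and Shah \cite{Kash},
in which $n$ agents arrive in sequence and nothing is ever taken back. Li, Liu,
Zhang and Zhang \cite{Li} proved that with $m$ resources it is $1/m$-competitive
for both the sum and the minimum of the dominant shares. They also computed step
$k$ with $O(k)$ arithmetic operations, for a total of $O(n^2)$. To our knowledge,
this is still the best published bound, and no nontrivial lower bound is known.
Their algorithm treats the arrivals one after another and uses exact arithmetic.
One may therefore hope to improve it in three ways: by using fewer operations,
by using short numbers, and by processing a given arrival sequence in parallel.

We show that, for fixed $m$, the first improvement is always possible, while the
other two separate $m=2$ from $m\geq3$. For $m\geq3$, an exponentially small
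change in one demand entry can lower the shares of a constant fraction of the
agents from almost $m/n$ to $1/n$. Deciding between these two outcomes is
P-complete, even for the $m+1$ demand vectors that appear in the examples of
\cite{Li}. Thus the factor $m$ achieved by the trivial estimate $1/n$ of the
smallest share cannot be replaced by a smaller constant using $o(n)$ digits, or,
unless $\mathrm P=\mathrm{NC}$, by an NC algorithm. For $m=2$, the mechanism is
Lipschitz continuous with a constant independent of $n$, and both improvements
are possible up to an inverse polynomial error.

The lower bounds come from making the unused amounts of three resources follow a
prescribed sequence of piecewise linear maps of the plane. That such maps can
compute is known from Moore \cite{Moore} and Koiran, Cosnard and Garzon
\cite{Koiran}. We also use a map of Lozi's type \cite{Lozi}, and we store the
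wires of a circuit in the digits of one number, as Karloff and Ruzzo
\cite{Karloff} did. The new step is to realize these maps by dynamic DRF.

Section 2 fixes the notation. Section 3 proves the lower bounds for $m\geq3$.
Section 4 gives the faster algorithm, its matching lower bound, and the upper
bounds on precision. Section 5 lists some open questions.

\section{Dynamic Dominant Resource Fairness}

There are $n$ agents and $m\geq2$ divisible resources, and $m$ is a constant.
Agent $k$ arrives at step $k$ with a normalized demand vector
$\bd_k=(d_{k1},\ldots,d_{km})\in(0,1]^m$, whose largest entry is $1$. An agent
$i$ with dominant share $x$ holds the bundle $x\bd_i$. At step $k$, at most a
$k/n$ fraction of each resource may be in use. {\it From now on all amounts are
measured in units of $1/n$}, so this capacity is $k$, and step $k$ does not
depend on $n$. We write $\one=(1,\ldots,1)$, and $\|\cdot\|$ is the maximum norm.

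Let $x_i^k$ be the dominant share of agent $i$ after step $k$, and put
$x_k^{k-1}=0$. Dynamic DRF \cite{Kash} finds the largest number $M=M^k$ with
\begin{equation}
\sum_{i=1}^k d_{ir}\max\{M,x_i^{k-1}\}\leq k\quad\text{for every resource }r,
\tag{1}
\end{equation}
and sets $x_i^k=\max\{M^k,x_i^{k-1}\}$. Hence $x_i^k=\max_{i\leq j\leq k}M^j$. We
call $M^k$ the {\it level} of step $k$, and put $M^0=\infty$. The {\it maxmin
value} $\min_ix_i^k$ equals $M^k$, and the {\it maxsum value} is $\sum_ix_i^k$.
With $\mathrm{OPT}^k=k/\max_r\sum_{i\leq k}d_{ir}$ denoting the static DRF
share, we have \cite{Kash,Li}
\[
1\leq M^k\leq\mathrm{OPT}^k\leq m.
\]
A {\it $c$-approximation} of a value $V$ is a number in $[V/c,V]$. In
particular, the constant $1$ is an $m$-approximation of $M^k$.

The {\it slack} after step $k$ is the vector
$\bs^k=k\one-\sum_{i\leq k}x_i^k\bd_i$, with $\bs^0=\mathbf0$. It is nonnegative
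and has a zero coordinate. For $0\leq j<k$, let
\[
\bD(j,k)=\sum_{j<i\leq k}\bd_i,\qquad
\lambda(j,k)=\min_r\frac{s^j_r+k-j}{D_r(j,k)}.
\]
Part (b) of the next lemma restates the formula for $M^k$ used in \cite{Li}.

\head{Lemma 1.} Let $0\leq j<k$.

(a) $M^k\leq\lambda(j,k)$.

(b) If $M^i\leq M^k\leq M^j$ for all $j<i\leq k$, then
\begin{equation}
M^k=\lambda(j,k),\qquad \bs^k=\bs^j+(k-j)\one-M^k\bD(j,k).
\tag{2}
\end{equation}

(c) If $\lambda(j,i)\leq\lambda(j,k)\leq M^j$ for all $j<i\leq k$, then (2)
holds.

\head{Proof.} At step $k$, the first $j$ agents hold at least what they held at
step $j$, and the others have share at least $M^k$. This gives (a). In (b), both
statements hold with equality, which gives the formula for $\bs^k$. The formula
for $M^k$ follows because $\min_rs^k_r=0$.

In (c), part (a) gives $M^i\leq\lambda(j,k)\leq M^j$ for $j<i\leq k$. So the first
$j$ agents keep their shares, which are at least $M^j$, and the other agents have
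shares at most $\lambda(j,k)$. Then $M=\lambda(j,k)$ satisfies (1). Hence
$M^k=\lambda(j,k)$, and (b) applies. \q

\section{Sensitivity and hardness analysis}

In this section $m\geq3$. Fix a rational $\epsilon\in(0,1)$. The {\it types} are
the vector $\bt_0=\one$ and the vectors $\bt_1,\ldots,\bt_m$, where $\bt_r$ has
entry $1$ in coordinate $r$ and $\epsilon$ elsewhere. Put
\[
\Lambda=\frac{m}{1+(m-1)\epsilon}.
\]
Then $1<\Lambda<1/\epsilon$, and $\Lambda\to m$ as $\epsilon\to0$. Fix also
$\delta\in(0,\Lambda-1)$. All constants below may depend on $m$, $\epsilon$ and
$\delta$.

\subsection{Batches of agents}

A {\it state} is a vector $\sg\geq\mathbf0$ with a zero coordinate. The {\it
move} with {\it direction} $\bw>\mathbf0$ takes $\sg$ to the state
\[
\sg'=\sg+\one-\ell\bw,\qquad\text{where }\ \ell=\min_r\frac{1+\sigma_r}{w_r}.
\]
We call $\ell$ the {\it factor} of the move. It is the only number for which
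$\sg+\one-\ell\bw$ is a state. We first show that a suitably ordered group of
agents performs a move on the slack.

The types are the vertices of a simplex in $\mathbb R^m$. Fix a rational
$\bar\mu$ with $\Lambda-\delta<1/\bar\mu<\Lambda$. The point $\bar\mu\one$ lies
strictly between $\bt_0$ and the centroid $\one/\Lambda$ of the other vertices.
So we can fix $\pi>0$ such that all its barycentric coordinates exceed $2\pi$.

A {\it batch} of size $N$ with {\it last type} $q\in\{1,\ldots,m\}$ is a sequence
of $N$ agents of the following form. It begins with a run of agents of type
$\bt_0$. Next come at most $m+1$ {\it free} agents, with any normalized demands
in $[\epsilon,1]^m$. It ends with one run of each of the types
$\bt_1,\ldots,\bt_m$, the run of $\bt_q$ being last. Each of the $m+1$ runs has
at least $\pi N$ agents.

\head{Lemma 2.} There are a rational $\eta\in(0,1/2]$ and an integer $N_0$ such
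that the following hold whenever $N\geq N_0$, $|\mu-\bar\mu|\leq\eta$,
$\|\bw-\one\|\leq\eta$ and $q\in\{1,\ldots,m\}$.

(a) There is a batch of size $N$ with last type $q$ and total demand $N\mu\bw$,
whose first run has at least $\pi N+1$ agents. It has no free agents if the
barycentric coordinates of $\mu\bw$ are multiples of $1/N$.

(b) Suppose that $\bs^j=N\sg$ with $\|\sg\|\leq\eta$, and that the move with
direction $\bw$ takes $\sg$ to $\sg'$ with factor $\ell$. Suppose also that
$\ell/\mu\leq M^j$ and that $\sigma'_r=0$ for some $r\neq q$. If agents
$j+1,\ldots,j+N$ form any batch with last type $q$ and total demand $N\mu\bw$,
then
\[
M^{j+N}=\ell/\mu,\qquad\bs^{j+N}=N\sg'.
\]

\head{Proof.} Put $\lambda=\ell/\mu$. As $\eta\to0$, we have $\ell\to1$,
$\lambda\to1/\bar\mu$ and $\sg'\to\mathbf0$, uniformly in $\mu$, $\bw$ and $\sg$.
Since $1<1/\bar\mu<1/\epsilon$, we can choose $\kappa\in(0,1)$ and then $\eta$ so
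that
\[
\lambda-1\geq\kappa,\qquad1-\epsilon\lambda\geq\kappa,\qquad
\|\sg\|,\|\sg'\|\leq\kappa\pi/2,
\]
and so that the barycentric coordinates $\pi_0,\ldots,\pi_m$ of $\mu\bw$ are at
least $2\pi$. Take $N_0\geq2(m+1)/(\kappa\pi)$.

(a) For each $r\geq1$, take $\lfloor N\pi_r\rfloor$ agents of type $\bt_r$. If
$N\pi_r$ has fractional part $y>0$, add a free agent with demand
$y\bt_r+(1-y)\bt_0$. Give type $\bt_0$ to the remaining agents, of which there
are at least $N\pi_0-m\geq\pi N+1$. This is the required batch.

(b) We have $\lambda(j,j+N)=\lambda$. Define
\[
\bp(i)=N\sg+i\one-\lambda\bD(j,j+i),\qquad\text{so that }\ \bp(N)=N\sg'.
\]
The inequality $\lambda(j,j+i)\leq\lambda$ holds exactly when $\bp(i)$ has a
nonpositive coordinate. By Lemma 1(c), it suffices to find such a coordinate for
each $1\leq i\leq N$. A demand entry $1$ lowers the corresponding coordinate of
$\bp$ by at least $\kappa$, and an entry $\epsilon$ raises it by at least
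$\kappa$. No entry raises it by more than $1$.

During the first run, a coordinate in which $\sg$ vanishes stays nonpositive. At
the end of this run, all coordinates are at most $-\kappa\pi N/2\leq-(m+1)$. They
therefore stay nonpositive while the free agents arrive. Let $\bt_{q'}$ be the
type of the next run, so $q'\neq q$. The coordinate $p_{q'}$ decreases during
this run and increases afterwards. When the last run starts, it is at most
$N\sigma'_{q'}-\kappa\pi N\leq0$. Hence it is nonpositive until then. During the
last run, $p_r$ increases to $N\sigma'_r=0$. \q

\subsection{Simulating maps of the plane}

In all states and directions below, coordinates $4,\ldots,m$ are copies of
coordinate $3$. Moves preserve this property, so we write only three coordinates.
Let $\bh=(\eta/2,\eta/2,0)$. The state $\bh+(u,v,0)$ will represent a point
$(u,v)$ near the origin.

If $\sigma_3=0$, the move with direction $(1-y_1,1-y_2,1)$ has factor $1$ and adds
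$(y_1,y_2,0)$ to the state, provided that the result is nonnegative. We call it a
{\it shift}. Thus translations are available. A nonlinear map arises when we
pass from resource 3 being exhausted to resource 1 being exhausted, and back.

Write $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. Let $a,\beta_-,\beta_+$ be
rational, with $0<a\leq\eta/20$ and $|\beta_\pm|\leq\eta/20$. A {\it bend} with
parameter $a$ is the map
\begin{equation}
(u,v)\mapsto(\alpha u,\ v+\beta_-u^-+\beta_+u^+),\qquad
\alpha=\frac{1-a}{1+2a},
\tag{3}
\end{equation}
or its {\it mirror image}, obtained by exchanging the roles of $u$ and $v$. Here
$\alpha$ can be any rational in some fixed interval $[\alpha_0,1)$.

\head{Lemma 3.} Let $F$ be a bend with parameter $a$, and let $\|(u,v)\|\leq a$.
There are five moves, with rational directions depending only on $F$, that lead
from $\bh+(u,v,0)$ to $\bh+(F(u,v),0)$. Each satisfies $\|\sg\|\leq\eta$,
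$\|\bw-\one\|\leq\eta$ and $|\ell-1|\leq\|(u,v)\|$. Coordinate 2 stays positive
throughout if $F$ is the map (3), and coordinate 1 does if $F$ is its mirror
image.

\head{Proof.} By symmetry, let $F$ be the map (3). First shift to
$(a+u,\eta/2+v,0)$. Then make the following three moves.
{\small
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
\bw&\ell&\sigma_1'&\sigma_3'&\sigma_2'-\sigma_2\\\hline
\big(1+a,\,(1+a)(1-\beta_-),\,1\big)&1+\frac{u^-}{1+a}&u^+&\frac{-u^-}{1+a}
&\beta_-(1+a+u^-)-a-u^-\\
\big(1,\,1-\beta_+,\,\frac1{1+a}\big)&1+u^+&0&\frac{a-u}{1+a}
&\beta_+(1+u^+)-u^+\\
\big(1-a,\,1+2a,\,\frac{1+2a}{1+a}\big)&1-\frac{u}{1+2a}&a+\alpha u&0&u-2a
\end{array}
\]
}%
The last three columns follow by substitution in $\sg'=\sg+\one-\ell\bw$. In each
row, $\sigma'_1$ and $\sigma'_3$ are nonnegative, and one of them is zero. The
entries of the last column have absolute value at most $3\eta/20$, strictly so in
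the first two rows. As $|v|\leq\eta/20$, coordinate 2 stays in $(0,\eta)$. Hence
each $\sg'$ is a state, and the listed $\ell$ is the factor.

The last column sums to $y+\beta_-u^-+\beta_+u^+$, where
$y=\beta_-(1+a)+\beta_+-3a$ does not depend on $(u,v)$. A shift by
$(\eta/2-a,-y,0)$ completes the sequence. The stated bounds can be read from the
table and the two shifts. \q

\vspace{2mm}
A {\it program} is a map $\mathbb R^2\to\mathbb R^2$, given as a finite
composition of bends and rational translations. A {\it polygonal function} is a
continuous function $\mathbb R\to\mathbb R$ with finitely many linear pieces, all
having rational coefficients.

\head{Lemma 4.} The following maps are programs.

(a) The map $(u,v)\mapsto(\alpha u,v+f(u))$ and its mirror image, for every
rational $\alpha\in(0,1)$ and every polygonal function $f$.

(b) Every rational linear map with determinant in $(0,1)$.

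\head{Proof.} (a) Write $f(u)=f_0+\sum_{j=1}^Jf_j(u-y_j)$, where $f_0$ and the
$y_j$ are rational constants and each $f_j$ has the form $\beta_-u^-+\beta_+u^+$.
By splitting the terms into equal parts, we can make all slopes at most
$\alpha\eta/20$ in absolute value, and make $J$ as large as we wish. Put
$A_j=1-j(1-\alpha)/J\geq\alpha$. For large $J$, all ratios $A_j/A_{j-1}$ lie in
$[\alpha_0,1)$. The map
\[
(u,v)\mapsto\Big(\frac{A_j}{A_{j-1}}\,u,\
v+f_j\Big(\frac{u}{A_{j-1}}-y_j\Big)\Big)
\]
is then a bend preceded and followed by translations. Compose these maps for
$j=1,\ldots,J$, and translate by $(0,f_0)$.

(b) Let $t\in(0,1)$ be rational. By (a), the map $(u,v)\mapsto t(u,v+\beta u)$ is
a program for rational $\beta$, being $(tu,v+\beta u)$ followed by $(u,tv)$. So is
its mirror image. Every $B\in SL_2(\mathbb Q)$ is a product of rational shears,
and $t$ is a product of any given positive number of rationals in $(0,1)$. Hence
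$tB$ is a program. A rational linear map with determinant $\Delta\in(0,1)$ can be
written as $tB\cdot\mathrm{diag}(\Delta/t^2,1)$ with $\Delta<t^2<1$, and the last
factor is a program by (a). \q

\vspace{2mm}
We now turn a sequence of programs into an instance. The levels of the batches
must not increase, so that earlier agents stay frozen. We arrange this by slowly
increasing $\mu$, which by Lemma 2 has no effect on the slack.

\head{Lemma 5.} For every finite set $\mathcal F$ of programs, there are
$\gamma>0$, a positive integer $N_1$ and a positive multiple $N_2$ of $N_1$ with
the following property. Let $T$ be a power of two, let
$F_1,\ldots,F_T\in\mathcal F$, and let $\zeta\in[-1,1]$. Put $P_0=(\zeta,0)$ and
$P_j=(u_j,v_j)=F_j(P_{j-1})$, and suppose that $\|P_j\|\leq3$ for all $j$. Then,
for every positive multiple $N$ of $N_1$, there is an instance with
$n=\Theta(NT)$ agents, consisting of batches followed by $n'\geq\gamma n$ agents
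of type $\bt_1$, such that:

(a) If $u_T\leq0$, then $M^k=1$ at each of the last $n'$ steps.

(b) If $u_T\geq1/4$, then $M^n\geq\Lambda-\delta$.

(c) If $T\geq2N/(1-\epsilon)$, then only one demand entry depends on $\zeta$, and
it is a strictly decreasing affine function of $\zeta$.

(d) If $\zeta=0$ and $N=N_2T^2$, then every demand vector is one of
$\bt_0,\ldots,\bt_m$, and the instance can be computed from $F_1,\ldots,F_T$ in
logarithmic space.

\head{Proof.} By Lemma 4, $W(u,v)=(4u,v/8)$ is a program. Count five moves for a
bend and one for a translation. Choose an integer $A\geq3$ such that every
program in $\mathcal F\cup\{W\}$ takes fewer than $A$ moves and, when started at a
point of norm at most $3R$ with $R\geq1$, visits only points of norm at most
$AR$. Let $K$ be a sufficiently large integer constant, and put $\theta=1/(KT)$.
We represent a point $P$ by the state $\bh+(\theta P,0)$. Bends commute with
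multiplication by $\theta$, so they are carried out by Lemma 3. A translation is
carried out by a shift by $\theta$ times its vector.

{\it The moves.} There are three stages.

Stage 1 uses batches of size $N$. Shift from $\mathbf0$ to $\bh+(\theta P_0,0)$,
and carry out $F_1,\ldots,F_T$.

Stage 2 has rounds $j=1,\ldots,\log_2T$, and round $j$ uses batches of size
$2^jN$. The state is the slack divided by the batch size, so doubling the size
turns $\bh+(\theta P,0)$ into $\bh/2+(\theta P/2,0)$. In each round, shift by
$\bh/2$ and carry out $W$. The round replaces the represented point $(u,v)$ by
$(2u,v/16)$.

Stage 3 is one move, with batch size $NT$ and direction $(1+\eta/2,1,1)$. It
starts from $\bh+(u,v,0)$, where $u=u_T/K$ and $|v|\leq3/K$. Its factor is
$1+u^-/(1+\eta/2)$, and it gives
\begin{equation}
\sigma'_1=u^+,\qquad\sigma'_2>0,\qquad\sigma'_3=-u^-/(1+\eta/2).
\tag{4}
\end{equation}

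Every represented point $P$ has $\|\theta P\|\leq A/K$. So for large $K$, Lemma 3
applies to every bend, all shifts are valid, and every move has $\|\sg\|\leq\eta$
and $\|\bw-\one\|\leq\eta$. Give last type $q=1$ to the moves of mirrored bends,
and $q=2$ to all other moves. Then $\sigma'_q>0$, so $\sigma'_r=0$ for some
$r\neq q$.

{\it The levels.} Number the moves $i=1,2,\ldots$, with directions $\bw_i$ and
factors $\ell_i$. Let $b_i$ be $A\theta$ in Stage 1, $A\theta2^j$ in round $j$,
and $A\theta T$ in Stage 3. Then $|\ell_i-1|\leq b_i$, and
\[
\sum_ib_i\leq A\theta(1+AT+2AT+T)\leq5A^2/K.
\]
Define
\[
\nu_1=0,\qquad\nu_i=\nu_{i-1}+2(b_{i-1}+b_i),\qquad\mu_i=\bar\mu(1+\nu_i).
\]
We have $\nu_i\leq20A^2/K$. So for large $K$, we have $\nu_i\leq1$,
$|\mu_i-\bar\mu|\leq\eta$ and $\ell_i/\mu_i\geq\Lambda-\delta$. Moreover,
\[
(1-b_{i-1})(1+\nu_i)-(1+b_i)(1+\nu_{i-1})
=b_{i-1}(1-\nu_i)+b_i(1-\nu_{i-1})\geq0,
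\]
which gives $\ell_i/\mu_i\leq\ell_{i-1}/\mu_{i-1}$.

Replace move $i$ by the batch of Lemma 2(a) with the stated size and last type,
and with average demand $\mu_i\bw_i$. By Lemma 2(b) and induction, the slack
follows the moves exactly, and the level after batch $i$ is $\ell_i/\mu_i$.

{\it The last agents.} Choose $N_1\geq N_0$ so that $\epsilon N_1/(4K)$ is an
integer. After the batches, append $n'=\epsilon NT/(4K)$ agents of type $\bt_1$.
The batches contain between $NT$ and $5ANT$ agents, so $n=\Theta(NT)$ and
$n'\geq\gamma n$ for a constant $\gamma>0$. Let $k_0=n-n'$. By (4),
$s^{k_0}_1=NTu_T^+/K$.

(a) If $u_T\leq0$, then $s_1^{k_0}=0$. For $k>k_0$, Lemma 1(a) gives
$M^k\leq\lambda(k_0,k)\leq1$.

(b) If $u_T\geq1/4$, then $s_1^{k_0}\geq n'/\epsilon$ and $s_3^{k_0}=0$. In the
next $i$ steps, at most $i$ further units of resource 3 are allocated. All demand
entries lie in $[\epsilon,1]$, so at most $i/\epsilon$ further units of resource
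1 are allocated. Hence resource 1 has slack at least $1/\epsilon>\Lambda$ before
each of the last $n'$ arrivals. Suppose that $M^{k-1}\geq\Lambda-\delta$, which is
true for $k=k_0+1$. The level $\Lambda-\delta$ then raises no earlier agent. The
new agent needs less than $\Lambda$ units of resource 1 and less than
$\epsilon\Lambda<1$ units of every other resource. So $M^k\geq\Lambda-\delta$, and
(b) follows by induction.

(c) Among the directions and the numbers $\mu_i$, only
$\bw_1=(1-\eta/2-\theta\zeta,\,1-\eta/2,\,1)$ depends on $\zeta$. When
$T\geq2N/(1-\epsilon)$, we build the first batch as follows. Take the batch for
$\zeta=-1$, and change the demand of the last agent of its first run to
$(z,1,\ldots,1)$, where
\[
z=1-N\bar\mu\theta(1+\zeta)\in[\epsilon,1].
\]
Counting this agent as free, we get a batch with total demand $N\bar\mu\bw_1$,
and Lemma 2(b) applies to it.

(d) Let $\zeta=0$. Every entry of every $\bw_i$ has the form $y+\theta y'$, with
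$y,y'$ in a fixed finite set of rationals. Every $\nu_i$ is an integer multiple
of $\theta$. Barycentric coordinates are fixed rational affine functions of the
point. So those of $\mu_i\bw_i$ are multiples of $1/(N_2T^2)$ for a suitable
constant $N_2$, and for $N=N_2T^2$ the batches have no free agents. All numbers in
the construction have $O(\log T)$ digits, so the batches can be written one after
another in logarithmic space. \q

\subsection{Sensitivity to one demand}

\head{Theorem 1.} Fix $m\geq3$ and $1\leq c<m$. There is $\gamma>0$ such that, for
every sufficiently large $n$, there are an instance with $n$ agents and one
variable demand entry $z$, and numbers $0<z_0<z_1<\cdots<z_J\leq1$ with
$J\geq2^{\gamma n}$, with the following property. For $z=z_j$ with $j$ even, at
least $\gamma n$ agents end with dominant share exactly $1$. For $z=z_j$ with $j$
odd, every agent ends with dominant share greater than $c$.

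\head{Proof.} Choose $\epsilon$ and $\delta$ with $\Lambda-\delta>c$. Let
\[
f(u)=\max\{2-4|u|,-2\},\qquad Z(u,v)=(f(u)-v/8,\ u).
\]
The map $Z$ is $(u/2,v-8f(u))$ followed by the linear map $(-v/8,2u)$, whose
determinant is $1/4$. So it is a program by Lemma 4. It maps the square
$\|P\|\leq3$ into itself. Write $(u_t,v_t)=Z^t(\zeta,0)$, a continuous function
of $\zeta$.

We claim that there are $2^t+1$ points of $[-1,1]$ at which $|u_t|\geq1$ and, from
left to right, the signs of $u_t$ alternate, beginning with a negative sign. For
$t=0$, take $\zeta=\pm1$. Given such points for $t$, insert a zero of $u_t$ between
each two consecutive ones. At the old points, $u_{t+1}\leq-2+3/8$. At the new
points, $u_{t+1}\geq2-3/8$. This proves the claim.

Apply Lemma 5 with $F_1=\cdots=F_T=Z$ and $N=N_1$. Take the largest power of two
$T$ for which the instance has at most $n-N_0$ agents, so $T=\Theta(n)$. To obtain
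exactly $n$ agents, put one more batch in front, with $\bw=\one$ and
$\mu=\bar\mu$. By Lemma 2, it leaves slack $\mathbf0$ and level
$1/\bar\mu=\ell_1/\mu_1$, so the induction in the proof of Lemma 5 is unaffected.

The $2^T+1$ points of the claim give the values $z_j$ by Lemma 5(c). Their order
is reversed, which preserves the parity of the indices. Parts (a) and (b) of
Lemma 5 give the two outcomes, for a suitable $\gamma>0$. \q

\vspace{2mm}
An {\it arithmetic network} is a circuit with real inputs and constants, gates
$+,-,\times,\div$ with two inputs, and sign gates. Division by zero returns zero.
Its depth models parallel time with unit-cost arithmetic and any number of
processors. Part (b) below uses the standard method of counting pieces; see
Monta\~na and Pardo \cite{Montana}.

\head{Corollary 1.} Fix $m\geq3$ and $1\leq c<m$.

(a) If a $c$-approximation of $M^n$ can always be determined from the first $b$
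binary digits of every demand entry, then $b=\Omega(n)$.

(b) Every arithmetic network that computes a $c$-approximation of $M^n$ from the
demands has depth $\Omega(\sqrt n)$, whatever its size.

\head{Proof.} On the instances of Theorem 1, a $c$-approximation is at most $1$
for even $j$ and greater than $1$ for odd $j$. If $b<\gamma n$, then two
consecutive points $z_j$ have the same value of $\lfloor2^bz_j\rfloor$. This
proves (a).

For (b), fix all inputs except $z$. We claim that for a gate of depth at most $t$,
finitely many points cut the line into at most $Q_t$ open intervals, on each of
which the gate computes a quotient of polynomials of degree at most $2^t$ with
nonvanishing denominator. Here $Q_0=1$ and $Q_{t+1}=2(2^t+1)Q_t$. To see this,
take the common refinement of the partitions for the inputs of the gate. For a
division or a sign gate, cut each interval further at the zeros of the divisor or
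the argument, unless that function vanishes identically there.

Thus $Q_t=2^{O(t^2)}$. If the network has depth $t$, the sign of its output minus
$1$ changes at most $2Q_{t+2}$ times along $z_0,\ldots,z_J$. It must change
$J\geq2^{\gamma n}$ times, so $t=\Omega(\sqrt n)$. \q

\subsection{P-completeness}

The next theorem does not rely on long numbers. Its input is only a word over an
alphabet of $m+1$ letters.

\head{Theorem 2.} Fix $m\geq3$, a rational $\epsilon\in(0,1)$ and
$\delta\in(0,\Lambda-1)$. There is $\gamma>0$ for which the following promise
problem is P-complete under logarithmic-space reductions. Given a sequence of $n$
agents with demands in $\{\bt_0,\ldots,\bt_m\}$, decide whether under dynamic DRF

(i) at least $\gamma n$ agents end with dominant share exactly $1$, or

(ii) every agent ends with dominant share at least $\Lambda-\delta$.

\head{Proof.} The problem is solvable in polynomial time by Theorem 4 below. For
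hardness, we use the fact that evaluating a circuit of NOR gates is P-complete
\cite{Greenlaw}. The circuit has gates $1,\ldots,g$, each with at most two
incoming wires from earlier gates. A gate has value $1$ exactly when none of its
incoming wires carries $1$. In particular, a gate without incoming wires has
value $1$, which provides the constants. The output is the value of gate $g$.

Choose polygonal functions $\varphi:\mathbb R\to[0,1]$ and
$\psi:\mathbb R\to[0,2]$ as follows. For $y\in\{0,1,2\}$ and
$u\in[y-1/7,y+3/7]$, we require that $\psi(u)=y$, and that $\varphi(u)$ is $1$ if
$y=0$ and $0$ otherwise. Consider the maps
\begin{gather*}
S(u,v)=(u,v/8),\qquad U(u,v)=(u+v,v/8),\qquad E(u,v)=(8u,v/16),\\
R_f(u,v)=\big(u,(v+f(u))/8\big),\quad\text{for }f\in\{\varphi,-8\psi\}.
\end{gather*}
The first three are programs by Lemma 4(b). The map $R_f$ is $(u/2,v+f(u))$
followed by $(2u,v/8)$, so it is a program too. Let $\mathcal F$ consist of these
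maps, the identity, and the translation by $(-1/2,0)$.

Put $H=2g+1$. For $j\geq1$, let $\mathrm{Add}(f,j)$ be the sequence consisting of
$R_f$, then $j-1$ copies of $S$, then $U$, then $H$ copies of $S$. It maps
$(u,v)$ to
\[
\big(u+8^{-j}(f(u)+v),\ 8^{-j-1-H}(f(u)+v)\big).
\]
Since $|f|\leq16$, it preserves the bound $|v|\leq8^{-H}$, and so does $E$. Under
this bound, it adds $8^{-j}f(u)$ to $u$ with error at most $8^{-H}$.

Start from $(0,0)$ and process the gates $i=1,\ldots,g-1$ in order. To process
gate $i$, first apply $\mathrm{Add}(\varphi,j-i)$ for every wire from $i$ to a
gate $j$. Then apply $\mathrm{Add}(-8\psi,1)$ and $E$. After gate $g-1$, translate
by $(-1/2,0)$.

To verify this procedure, let $y_j\in\{0,1,2\}$ count the wires into gate $j$ that
have been handled so far and carry $1$. While the wires leaving gate $i$ are
handled, the intended value of $u$ is
\[
X=\sum_{j\geq i}y_j8^{i-j}\in[y_i,\ y_i+2/7].
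\]
All wires into gate $i$ have been handled by then. So if $|u-X|\leq1/7$, then
$\varphi(u)$ is the value of gate $i$, and $\psi(u)=y_i$. In that case
$\mathrm{Add}(\varphi,j-i)$ updates the digit $y_j$, and $\mathrm{Add}(-8\psi,1)$
removes the digit $y_i$, each with a new error of at most $8^{-H}$. The map $E$
moves the digits by one place and multiplies the error by $8$. There are at most
$3g$ additions and fewer than $g$ uses of $E$. By induction, the error never
exceeds $3g\cdot8^{g-H}<1/7$.

At the end, $u$ is within $1/7$ of $y_g-1/2$. Hence $u\leq0$ if the output is $1$,
and $u\geq1/4$ if the output is $0$. After every program in the sequence, the
point has norm at most $3$. Pad the sequence with identities so that its length
$T=O(g^2)$ is a power of two. The sequence can be produced in logarithmic space.
Lemma 5, with $\zeta=0$ and $N=N_2T^2$, turns it into an instance with $O(g^6)$
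agents. This instance satisfies (i) if the output is $1$, and (ii) otherwise. \q

\head{Corollary 2.} Fix $m\geq3$. For every constant $1\leq c<m$, computing a
$c$-approximation of the maxmin value of dynamic DRF is P-hard. There is also a
constant $c'>1$ such that no NC algorithm computes a $c'$-approximation of its
maxsum value, unless $\mathrm P=\mathrm{NC}$.

\head{Proof.} For the first statement, choose $\Lambda-\delta>c$ in Theorem 2. For
the second, consider the last $n'\geq\gamma n$ steps of the instances in its
proof. During these steps the maxsum value grows by exactly $n'$ in case (i), and
by at least $(\Lambda-\delta)n'$ in case (ii). The maxsum value never exceeds
$mn$. So $c'$-approximations for the whole instance and for its first $n-n'$
agents separate the two cases, if $c'-1<(\Lambda-\delta-1)\gamma/(4m)$. \q

\vspace{2mm}
In these instances, the first $n-n'$ agents all have share at least
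$\Lambda-\delta$, and $n'\leq n/K$. Hence
$1/\mathrm{OPT}^n\leq1/(\Lambda-\delta)+1/K$ in both cases. Take $\epsilon$ and
$\delta$ small and $K$ large. It is then P-hard to tell whether the ratio
$M^n/\mathrm{OPT}^n$ of a given instance is close to $1$ or close to the guarantee
$1/m$ of \cite{Li}.

\section{An optimal algorithm}

In this section, $m\geq2$ is any constant.

\subsection{The number of operations}

Listing all $k$ shares at step $k$ takes $k$ operations, and in this sense the
algorithm of \cite{Li} is optimal. The allocation has a shorter description,
however. Call $j\in\{0,\ldots,k\}$ an {\it end} at step $k$ if $M^j>M^i$ for all
$j<i\leq k$. Let $0=\tau_0<\tau_1<\cdots<\tau_p=k$ be the ends. The agents
$\tau_{t-1}+1,\ldots,\tau_t$ form {\it block} $t$ and all have share $M^{\tau_t}$.
Lemma 1(b) applies to every two consecutive ends. We store the allocation as the
array of pairs $(\tau_t,M^{\tau_t})$, from which any share is found by binary
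search.

The algorithm below merges blocks as in the pool-adjacent-violators method
\cite{Ayer}, and replaces the bisection of \cite{Li} by doubling search
\cite{Bentley}. For the lower bound, a {\it computation tree} is a finite tree
that may use real constants, the operations $+,-,\times,\div$, and three-way sign
tests.

\head{Theorem 3.} For fixed $m\geq2$, the block array of dynamic DRF can be
maintained with $O(\log k)$ arithmetic operations and comparisons at step
$k\geq2$, and with $O(n)$ in total. Conversely, for every $k\geq5$ there are
$\bd_1,\ldots,\bd_{k-1}$ such that every computation tree that computes $M^k$ from
$\bd_k$ has depth at least $\log_3(k-4)$.

\head{Proof.} With every end $\tau$, store also $\bs^\tau$ and $\bD(0,\tau)$. Then
$\lambda(\tau,k)$ can be computed with $O(1)$ operations. Let
$\tau_0,\ldots,\tau_p$ be the ends at step $k-1$, and let $1\leq t\leq p$. If we put
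$M=M^{\tau_t}$ in (1), the first $\tau_{t-1}$ agents keep their shares from step
$\tau_{t-1}$, and all other agents get $M$. Therefore
\begin{equation}
M^k\geq M^{\tau_t}\quad\Longleftrightarrow\quad
\lambda(\tau_{t-1},k)\geq M^{\tau_t}.
\tag{5}
\end{equation}
The indices $t$ that pass this test form a suffix of $1,\ldots,p$, say of length
$e$. Doubling search from $p$ finds $e$ with $O(\log(e+2))$ tests. The new ends are
$\tau_0,\ldots,\tau_{p-e},k$, and (2) gives $M^k$ and $\bs^k$. The update resets the
length of the array and writes one record. Every end is deleted at most once, so
the numbers $e$ sum to at most $n$. This proves both upper bounds.

For the lower bound, let $m=2$; further resources can be copies of resource 2. Put
\[
y_i=\frac14-\frac{i-2}{8k^2}\quad(2\leq i\leq k-2),\qquad y_{k-1}=\frac12.
\]
Take $\bd_1=(1/6,1)$ and $\bd_2=(1,1/3)$. By Lemma 1(c), $M^2=3/2$ and
$\bs^2=(y_2,0)$. For $3\leq i\leq k-1$, let agent $i$ demand $1$ of the resource
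with slack $y_{i-1}$, and $(1-y_i)/(1+y_{i-1})$ of the other one. By Lemma 1(c) and
induction, $M^i=1+y_{i-1}$, and the two slacks become $0$ and $y_i$, respectively.
The levels $M^2,\ldots,M^{k-1}$ are strictly decreasing.

Let agent $k$ demand $1$ of the resource with slack $1/2$, and $z$ of the other
resource $r$. For $M\in[M^{k-1},M^3]$, raising the earlier agents to level $M$
uses
\[
G(M)=\sum_{i=3}^{k-1}d_{ir}\max\{M-M^i,0\}\leq1/8
\]
units of resource $r$. The same bound holds for the resource with slack $1/2$,
which is not exhausted because $M+1/8<3/2$. Hence $M^k=M$ for
$z=(1-G(M))/M\in(0,1)$.

On the $k-4$ intervals $(M^{i+1},M^i)$ with $3\leq i\leq k-2$, we have
$G(M)=B_iM-A_i$, where $A_i>0$ and the $B_i$ are distinct. On the corresponding
intervals of $z$, the level $M^k=(1+A_i)/(z+B_i)$ is thus given by $k-4$ distinct
rational functions. Each leaf of a computation tree outputs one rational function
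of $z$, and each interval sends infinitely many inputs to some leaf. So the tree
has at least $k-4$ leaves. \q

\vspace{2mm}
The tree may depend on $\bd_1,\ldots,\bd_{k-1}$, so the lower bound allows
unlimited preprocessing. Pseudocode for the upper bound is in the Appendix.

\subsection{The number of digits}

Rounding the levels will turn out to be the same as perturbing the capacities. We
therefore allow more general inputs. A {\it relaxed instance} has demands
$\bd_i\in(0,1]^m$ with $\sum_rd_{ir}\geq1$, and numbers $c_i\geq1/2$ with
$C^k=c_1+\cdots+c_k\leq k$ for all $k$. At step $k$, every resource has capacity
$C^k$ instead of $k$. Relaxed instances form a convex set. Lemma 1 holds for them
with the same proof, after replacing $k-j$ by $C^k-C^j$. Summing the capacity
constraints shows that still $M^k\leq m$.

\head{Lemma 6.} The levels $M^k$ and $\hat M^k$ of two relaxed instances satisfy
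\[
|M^k-\hat M^k|\leq L_k\sum_{i\leq k}\big(|c_i-\hat c_i|+\|\bd_i-\hat\bd_i\|\big),
\]
where $L_k=40$ for $m=2$, and $L_k=2^{O(k)}$ for fixed $m\geq3$.

\head{Proof.} Join the two instances by a segment parametrized by $[0,1]$. By
Lemma 1, $M^i=\min_{j<i}\lambda(j,i)$. By induction, all levels, shares and slacks
are continuous functions of the parameter, with finitely many rational pieces.
After deleting finitely many points, we are left with open intervals on which
these functions are rational, the ends $\tau_0,\ldots,\tau_p$ at step $k$ are
fixed, and a fixed resource $r_t$ has zero slack at step $\tau_t$. It suffices to
bound the derivative of $M^k$ on such an interval. We denote derivatives by dots.

Suppose that block $t$ has $N$ agents, total demand $\bD$ and level $\lambda$. Let
$C$ be the sum of $c_i$ over the block, and let $E_t$ be the sum of
$|\dot c_i|+\|\dot\bd_i\|$ over the block. Write $\bs=\bs^{\tau_{t-1}}$,
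$\bs'=\bs^{\tau_t}$ and $r=r_t$. By (2), $\bs'=\bs+C\one-\lambda\bD$. Thus
$\lambda D_r=s_r+C\geq N/2$, which gives
\[
D_r\geq\frac{N}{2m},\qquad\frac{D_q}{D_r}\leq2m\quad\text{for every resource }q.
\]
Put $e_q=\dot C-\lambda\dot D_q$, so $|e_q|\leq mE_t$. Differentiating, and using
$\dot s'_r=0$, we obtain
\begin{equation}
\dot\lambda=\frac{\dot s_r+e_r}{D_r},\qquad
\dot s'_q=\dot s_q+e_q-\frac{D_q}{D_r}(\dot s_r+e_r).
\tag{6}
\end{equation}
Let $g_t=\|\dot\bs^{\tau_t}\|$, so $g_0=0$. By (6),
\[
|\dot\lambda|\leq2m(g_{t-1}+mE_t),\qquad g_t\leq(2m+1)(g_{t-1}+mE_t).
\]
As $p\leq k$, this proves the bound $L_k=2^{O(k)}$.

Now let $m=2$, and let $q$ be the resource other than $r$. There are two cases.

{\bf Case 1.} $r_{t-1}=r$. Then $\dot s_r=0$, and (6) gives
$g_t\leq g_{t-1}+10E_t$.

{\bf Case 2.} $r_{t-1}=q$. Then $s_q=\dot s_q=0$, so
$\lambda D_q\leq C\leq\lambda D_r$. Hence $D_q/D_r\leq1$, and (6) gives
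$g_t\leq g_{t-1}+4E_t$.

Therefore $|\dot M^k|\leq4(g_{p-1}+2E_p)\leq40\sum_tE_t$. \q

\vspace{2mm}
Every share is a maximum of levels. So with two resources, changing one demand
vector by $\xi$ changes every share by at most $40\xi$, and Theorem 1 fails for
$m=2$. The next theorem shows that Corollary 1(a) is tight for $m\geq3$, and that
the assumption $m\geq3$ is needed in Theorem 2 unless $\mathrm P=\mathrm{NC}$.

\head{Theorem 4.} Fix $m\geq2$, and let $\xi\in(0,1/2]$. Put $b=\log(n/\xi)$ if
$m=2$, and $b=n+\log(1/\xi)$ if $m\geq3$. The levels $M^1,\ldots,M^n$ can be
computed with additive error at most $\xi$ from the first $O(b)$ binary digits of
every demand entry, using $O(n)$ arithmetic operations on integers with $O(b)$
digits. If $m=2$, the demands are rational, and $1/\xi$ is a fixed polynomial in
$n$, then such approximations can be computed in $\mathrm{NC}^2$.

\head{Proof.} Let $\rho\leq1/(2n)$ be a power of $1/2$. Replace each entry $d$ by
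$\hat d=\min\{1,\rho\lfloor d/\rho\rfloor+\rho\}$, so $d\leq\hat d\leq d+\rho$. Run
the mechanism on these demands, but at every step choose as the level $\hat M^k$
the largest multiple of $\rho$ that satisfies (1). Let $\hat x_i^k$ be the
resulting shares, and put
\[
\hat C^k=\max_r\sum_{i\leq k}\hat d_{ir}\hat x_i^k,\qquad
\hat c_k=\hat C^k-\hat C^{k-1},\qquad\hat C^0=0.
\]
Raising the level by $\rho$ uses at most $k\rho$ more of each resource. Hence
$k-k\rho<\hat C^k\leq k$, and $|\hat c_k-1|\leq n\rho\leq1/2$.

The left side of (1) is strictly increasing in $M\geq0$. So the numbers $\hat M^k$
are the exact levels of the relaxed instance with data $\hat\bd_i,\hat c_i$. By
Lemma 6,
\[
|M^k-\hat M^k|\leq L_k\,n(n\rho+\rho).
\]
This is at most $\xi$ for a choice of $\rho$ with $\log(1/\rho)=O(b)$.

The rounded run is computed by the algorithm of Theorem 3, with slacks measured
against the original capacities. The test (5) remains valid, because the stored
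levels are multiples of $\rho$. If $\tau$ is the last end that survives, the
largest real $M$ satisfying (1) is $\lambda(\tau,k)$, and we round it down. All
stored numbers are multiples of $\rho^2$ of size $O(n)$. This proves the first
statement.

Now let $m=2$ and $b=O(\log n)$. Delete the ends one at a time instead of searching
for them. The algorithm then reads only the top two records of a stack, and each
record has $O(\log n)$ digits. A demand entry can be rounded in logarithmic space,
by trying the polynomially many multiples of $\rho$. So every output digit is
computed in polynomial time by a logarithmic-space machine with an auxiliary
pushdown store. Every language accepted by such a machine is in $\mathrm{NC}^2$
\cite{Sudborough,Ruzzo}. \q

\section{Conclusion and Future Work}

For a fixed number of resources, the block array of dynamic DRF can be maintained
with a constant amortized number of operations per arrival, and the worst-case
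cost of step $k$ is $\Theta(\log k)$. With two resources, the shares can also be
approximated closely with short numbers and in parallel. With three or more, any
constant approximation factor below $m$ for the maxmin value needs $\Theta(n)$
digits and is P-hard.

Several questions remain open. We do not know whether the exact levels for $m=2$
can be computed in NC. The depth bound $\Omega(\sqrt n)$ of Corollary 1 may not be
tight. For the maxsum value, Corollary 2 excludes only some constant factor, and
the best factor attainable in NC is unknown. It would also be interesting to know
whether the cautious LP mechanism of \cite{Kash} is as sensitive to the demands as
dynamic DRF.

\section*{Appendix}

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\sc Block algorithm for dynamic DRF}\\
\hline
1:&$p\leftarrow0$, $\tau_0\leftarrow0$, $\bs^0\leftarrow\mathbf0$,
   $\bD(0,0)\leftarrow\mathbf0$;\\
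2:&{\bf for} $k=1,\ldots,n$ {\bf do}\\
3:&\quad$\bD(0,k)\leftarrow\bD(0,k-1)+\bd_k$;\\
4:&\quad by doubling search downward from $t=p$, find the number $e$\\
  &\quad of indices $t\in\{1,\ldots,p\}$ with
   $\lambda(\tau_{t-1},k)\geq M^{\tau_t}$;\\
5:&\quad$j\leftarrow\tau_{p-e}$, \ $M^k\leftarrow\lambda(j,k)$;\\
6:&\quad$\bs^k\leftarrow\bs^j+(k-j)\one-M^k\big(\bD(0,k)-\bD(0,j)\big)$;\\
7:&\quad$p\leftarrow p-e+1$, \ $\tau_p\leftarrow k$;\\
8:&\quad report that agents $j+1,\ldots,k$ now have share $M^k$
   (in units of $1/n$);\\
9:&{\bf end for}\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{Ayer} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman, An
empirical distribution function for sampling with incomplete information, Annals
of Mathematical Statistics 26(4), pp. 641--647, 1955.

\bibitem{Bentley} J. L. Bentley and A. C. Yao, An almost optimal algorithm for
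unbounded searching, Information Processing Letters 5(3), pp. 82--87, 1976.

\bibitem{Fikioris} G. Fikioris, R. Agarwal, and \'E. Tardos, Incentives in dominant
resource fair allocation under dynamic demands, arXiv:2109.12401, 2021.

\bibitem{Ghodsi} A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and
I. Stoica, Dominant resource fairness: fair allocation of multiple resource
types, NSDI, 2011.

\bibitem{Greenlaw} R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, Limits to Parallel
Computation: P-Completeness Theory, Oxford University Press, 1995.

\bibitem{Gutman} A. Gutman and N. Nisan, Fair allocation without trade, AAMAS, pp.
719--728, 2012.

\bibitem{Im} S. Im, B. Moseley, K. Munagala, and K. Pruhs, Dynamic weighted
fairness with minimal disruptions, arXiv:2001.06841, 2020.

\bibitem{Jiang} K. Jiang, K. El Husseini, W. Fan, and X. Zhang, Trading utility for
dynamic fairness in multiple resource division with sequential demand,
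arXiv:2606.10472, 2026.

\bibitem{Karloff} H. J. Karloff and W. L. Ruzzo, The iterated mod problem,
Information and Computation 80(3), pp. 193--204, 1989.

\bibitem{DCDRF} I. A. Kash, G. O'Shea, and S. Volos, DC-DRF: equitable
multi-resource sharing at public cloud scale, Microsoft Research technical report
MSR-TR-2018-5, 2018.

\bibitem{Kash} I. Kash, A. D. Procaccia, and N. Shah, No agent left behind: dynamic
fair division of multiple resources, Journal of Artificial Intelligence Research
51, pp. 579--603, 2014.

\bibitem{Koiran} P. Koiran, M. Cosnard, and M. Garzon, Computability with
low-dimensional dynamical systems, Theoretical Computer Science 132, pp.
113--128, 1994.

\bibitem{Li} W. Li, X. Liu, X. Zhang, and X. Zhang, A note on the dynamic dominant
resource fairness mechanism, arXiv:1509.07935, 2015.

\bibitem{Lozi} R. Lozi, Un attracteur \'etrange (?) du type attracteur de H\'enon,
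Journal de Physique Colloques 39(C5), pp. 9--10, 1978.

\bibitem{Metin} S. Metin, The dynamic DRF family: rollback, catch-up, and
precomputed allocation, arXiv:2612.10904, 2026.

\bibitem{Montana} J. L. Monta\~na and L. M. Pardo, Lower bounds for arithmetic
networks, Applicable Algebra in Engineering, Communication and Computing 4, pp.
1--24, 1993.

\bibitem{Moore} C. Moore, Unpredictability and undecidability in dynamical systems,
Physical Review Letters 64(20), pp. 2354--2357, 1990.

\bibitem{Ruzzo} W. L. Ruzzo, Tree-size bounded alternation, Journal of Computer and
System Sciences 21(2), pp. 218--235, 1980.

\bibitem{Sudborough} I. H. Sudborough, On the tape complexity of deterministic
context-free languages, Journal of the ACM 25(3), pp. 405--414, 1978.

\end{thebibliography}
\end{document}
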